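# The Effective Length of a Cascade: Minimax Regret of Cascading Assortment Bandits with Impatient Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading contextual assortment bandit, a user scrolls through up to $K$ assortments of $M$ items, drawn from a catalog of $N$, and stops at the first click. We determine how the difficulty of learning depends on the number $\Lambda$ of assortments that a user is willing to view. For every distribution of $\Lambda$, the minimax regret over finite classes $\mathcal F$ of multinomial logit models is

$$\tilde\Theta\left(\sqrt{\frac{NT\log|\mathcal F|}{MK_\star}}\right),$$

where $K_\star$ is an explicit *effective length*. When the goal is to maximize clicks, $K_\star=\min_\ell \ell/\mathbb P(\Lambda\le \ell)^2$. When the goal is to maximize revenue, it is a different functional, which can be polynomially smaller. Both equal $K$ for fully patient users, so worst-case regret then falls as $K^{-1/2}$. No term of the bound involves the curvature constant $\kappa$ or a minimum scanning probability.

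## 1 Introduction

Choi, Udwani and Oh [7] introduced the cascading contextual assortment bandit to model recommendations that are revealed page by page. It contains the cascading bandit [13] and the multinomial logit (MNL) bandit [2]. For utilities linear in $d$ features, they proved $\tilde O(d\sqrt T)$ regret, removing the polynomial growth in the cascade length $K$ found in earlier bounds. They also argued that a longer cascade should, if anything, make learning easier. Choi, Lee and Oh [6] confirmed this for single-item pages, with a factor $\min\{K\bar p^{K-1},1\}$ that depends on an instance-specific probability $\bar p<1$. That factor gives no gain when $\bar p\ge 1-1/K$.

In these models, a user who does not click reads the whole cascade, and all clicks are worth the same. The order of the pages is then irrelevant. This is why the algorithms of [7] can move their most uncertain page to the front for free. A remark in Appendix E of [7] notes that order matters once users may leave early. In a real feed they do leave, and the nominal length $K$ may say little about what is seen. This leads to the following question.

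*How much does a cascade help learning, and which property of the users' patience decides it?*

There are two difficulties. First, **(i) exploration has a price that depends on position**. An experimental page displaces other pages and can divert users from more profitable items. Second, **(ii) the right parameter is not known**. Neither the mean nor the harmonic mean of the patience turns out to give the correct rate.

Table 1: Regret bounds, in the notation of this paper.

| Reference | Pages | Items per page | Model class | Revenues | Patience | Regret |
|---|---|---|---|---|---|---|
| [17] | $K$ | 1 | no context | equal | full | $\tilde\Theta(\sqrt{NT})$ |
| [7] | $K$ | $M$ | linear utility | equal | full | $\tilde O(d\sqrt T+Md^2/\kappa)$ |
| [6] | $K$ | 1 | $d$ features | equal | full | $\tilde O(\min\{K\bar p^{K-1},1\}d\sqrt T)$ |
| [19] | 1 | $M$ | general | any | – | $\tilde O(M^2\sqrt{NT\log\lvert\mathcal F\rvert})$ |
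| Theorems 4.2, 5.1 | $K$ | $M$ | general | equal | any | $\tilde\Theta(\sqrt{NT\log\lvert\mathcal F\rvert/(MK_{\rm clk})})$ |
| Theorems 4.2, 5.1 | $K$ | $M$ | general | any | any | $\tilde\Theta(\sqrt{NT\log\lvert\mathcal F\rvert/(MK_{\rm rev})})$ |

The contributions are the following.

- We identify two effective lengths, $K_{\rm clk}$ for clicks and $K_{\rm rev}$ for revenue. We prove upper and lower bounds that match up to logarithms **for each patience distribution separately** (Theorems 4.2 and 5.1).
- For patient users, worst-case regret decreases as $(KM)^{-1/2}$. This holds with arbitrary revenues, nonlinear utilities and arbitrarily small click probabilities.
- Impatience obeys a square-root law. A fraction $K^{-1/2}$ of users can leave after the first page without changing the rate. A larger fraction $p$ cuts the effective length to $p^{-2}$.
- Revenue and clicks are equally hard to learn from patient users, but not from impatient ones. The ratio of their minimax regrets can reach $\tilde\Theta(K^{1/6})$, and this is the largest possible.

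The results are statistical. We do not claim a polynomial running time.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $w(A)=\sum_{i\in A}w_i$. Vector inequalities and the maximum $v\vee w$ are coordinatewise. The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants.

### 2.2 Cascading Assortment Bandits with Impatient Users

A *cascade* $S=(A_1,\dots,A_K)$ consists of disjoint subsets of $[N]$, called *pages*, each with at most $M$ items. We assume $N\ge KM$.

In round $t$, the agent sees a context $x_t$ and revenues $r_t\in[0,1]^N$, both possibly chosen by an adaptive adversary, and offers a cascade $S_t$. The user has unknown MNL weights $v_t=f^*(x_t)$. The user also has a *patience* $\Lambda\in[K]$, drawn independently from a known distribution. Put $\lambda_k=\mathbb P(\Lambda\ge k)$. We assume $\lambda_K>0$, since otherwise $K$ can be reduced.

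A user with weights $w$ who views page $k$ clicks $i\in A_k$ with probability $w_i/Z_k$, where $Z_k=1+w(A_k)$. A click earns $r_i$ and ends the round. Without a click, the user leaves if $k=\Lambda$ and otherwise views the next page. The agent observes the clicked item, or the page at which the user left. We denote the law of this outcome by $P_{S,w}$.

Page $k$ is viewed with probability $q_k$, and viewed without a click with probability $\tau_k$, where

$$q_k(S,w)=\lambda_k\prod_{m<k}Z_m^{-1},\qquad \tau_k(S,w)=q_k(S,w)/Z_k.$$

The letters $i,j$ index items and $k,m$ index pages. For $i\in A_k$ we write $\tau_i=\tau_k$ and $\lambda_i=\lambda_k$. Undisplayed items have $\tau_i=0$. Item $i$ is clicked with probability $\tau_iw_i$, so the expected revenue and its optimum are

$$V(S,w)=\sum_{i\in S}\tau_i(S,w)\,w_ir_i,\qquad V^*(w)=\max_SV(S,w).$$

The regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}[V^*(v_t)-V(S_t,v_t)]$, with revenues $r_t$ in round $t$. The benchmark is the exact optimum.

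The *click objective* is the case $r_t\equiv1$. The *revenue objective* allows arbitrary $r_t$. The user model of [7] is the click objective with $\Lambda\equiv K$.

### 2.3 Effective Length

**Definition 2.1.** $K_{\rm rev}$ is the largest real number $x$ such that

$$\mathbb P(k<\Lambda\le k+\ell)\le\sqrt{\ell/x}+k/x\qquad\text{for all integers }k\ge0,\ \ell\ge1.\tag{1}$$

$K_{\rm clk}$ is the largest $x$ for which (1) holds with $k=0$. That is,

$$K_{\rm clk}=\min_{\ell\ge1}\frac{\ell}{\mathbb P(\Lambda\le\ell)^2}.$$

Let $K_\star$ be $K_{\rm clk}$ or $K_{\rm rev}$ according to the objective, and put

$$\beta=1/K_\star,\qquad B=N/(MK_\star).$$

We have $1\le K_{\rm rev}\le K_{\rm clk}\le K$, so $B\ge1$. The following values come directly from (1).

| Patience | $K_{\rm clk}$ | $K_{\rm rev}$ |
|---|---|---|
| $\Lambda\equiv K$ | $K$ | $K$ |
| leave with probability $\eta$ after each page | $\asymp\min\{K,1/\eta\}$ | $\asymp\min\{K,1/\eta\}$ |
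| $\Lambda=1$ with probability $p$, else $K$ | $\min\{K,p^{-2}\}$ | $\min\{K,p^{-2}\}$ |
| $\Lambda=m$ with probability $p$, else $K$ | $\min\{K,m/p^2\}$ | $\asymp\min\{K,p^{-2}+m/p\}$ |

The last row with $p=1/m=K^{-1/3}$ gives $K_{\rm clk}=K$ and $K_{\rm rev}\asymp K^{2/3}$. This gap is extremal. Indeed, with $b=K_{\rm clk}^{-1/3}\le 1$,

$$\mathbb P(\Lambda\le k+\ell)\le\sqrt{b^3(k+\ell)}\le\tfrac32b\sqrt\ell+\tfrac12b^2k,$$

so $K_{\rm rev}\ge\frac49K_{\rm clk}^{2/3}$ always.

### 2.4 Why Exploration Must Be Cheap

Suppose a fraction $p\gg K^{-1/2}$ of users leave after page 1. An overlooked item may then be worth about $p$ per round, and finding it may take $N/M$ rounds. If each exploratory round is charged constant regret, the resulting bound has $pN/M$ in place of $B=p^2N/M$. The sharp rate therefore requires exploratory cascades that are themselves nearly optimal. With revenues, the experiment must also be placed at the right depth.

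## 3 Algorithm: `E2D-CCA`

The algorithm is an instance of the Estimation-to-Decisions principle [10], with a tempered posterior as estimator [5; 20]. The new work lies in its analysis.

### 3.1 Tempered Posterior

Let $y_s$ be the outcome of round $s$. In round $t$, give each $f\in\mathcal F$ probability proportional to $\prod_{s<t}P_{S_s,f(x_s)}(y_s)^{1/2}$. Let $\nu_t$ be the induced law of the weight vector $f(x_t)$.

### 3.2 Trading Regret for Information

Let $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. For a law $\nu$ on weights and a candidate truth $v$, define

$$\mathcal H_{\nu,v}(S)=\mathbb E_{v'\sim\nu}H^2(P_{S,v},P_{S,v'}).$$

For a distribution $\rho$ over cascades, $\mathcal H_{\nu,v}(\rho)$ and $V(\rho,v)$ denote averages over $S\sim\rho$.

> **Algorithm 1** `E2D-CCA`
>
> **Input:** class $\mathcal F$, parameter $\gamma>0$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t,r_t$ and form $\nu_t$.
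> 2. Choose $\rho_t$ minimizing $\max_{v\in[0,e]^N}\{V^*(v)-V(\rho,v)-\gamma\mathcal H_{\nu_t,v}(\rho)\}$.
> 3. Offer $S_t\sim\rho_t$ and observe $y_t$.

## 4 Regret Analysis of `E2D-CCA`

### 4.1 Regularity Condition

**Assumption 4.1.** The function $f^*$ belongs to a known finite class $\mathcal F$, with $|\mathcal F|\ge2$, of maps from contexts to $[0,e]^N$.

**Discussion of the assumption.** Utilities (log-weights) are at most 1, but they have no lower bound. This covers the normalization of [7] and the condition $v_i\le1$ of [2; 19]. The constant $\kappa$ of [7] may be zero.

### 4.2 Regret Bound of `E2D-CCA`

Let $L=\lceil\log_2(2NT)\rceil$.

**Theorem 4.2 (Regret upper bound).** *Suppose Assumption 4.1 holds, and let $\gamma=L\sqrt{BT/\log|\mathcal F|}$. For either objective and every patience distribution,*

$$\mathcal R(T)\le CL\sqrt{\frac{NT\log|\mathcal F|}{MK_\star}}.$$

**Corollary 4.3 (Linear utilities).** *Suppose $v_{ti}=\exp(x_{ti}^\top\theta^*)\le e$, where $x_{ti},\theta^*\in\mathbb R^d$, $\|x_{ti}\|\le1$ and $\|\theta^*\|\le D_0$ with $D_0\ge1$. Run on a suitable net, the algorithm has regret $O\big(L\sqrt{BTd\log(3D_0KT)}\big)$.*

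**Discussion of Theorem 4.2.** The rate is that of an ordinary contextual bandit with $B=N/(MK_\star)$ arms. This is the number of cascades of effective length needed to show the whole catalog. The bound holds for every $T$ and has no burn-in term. For linear utilities it improves on $d\sqrt T$ once $N\ll dMK_\star$, and it depends only logarithmically on the parameter norm.

### 4.3 Proof Outline

An *extended cascade* is a cascade with $\ell$ additional *free pages* inserted after some page $k$. Free pages hold at most $M$ items each and consume no patience. The first lemma gives the price of turning them into real pages. It is where the form of (1) originates.

**Lemma 4.4 (Price of pages).** *Let $\beta=1/K_{\rm rev}$ and $\sigma\in(0,1]$. Let $S^+$ have $\ell\le\sigma/(64\beta)$ free pages after page $k$. There is a random cascade $S'$ such that, for all weights $v$,*

$$\mathbb E\,V(S',v)\ge V(S^+,v)-8\sqrt{\beta\ell/\sigma}\,\max\{\sigma,\tau_k(S^+,v)\}.$$

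*Moreover, $\mathbb E\,\tau_j(S',v)\ge\frac12\tau_j(S^+,v)$ for each item $j$ on the first $k$ pages or on a free page.*

Thus $\ell$ pages at a point reached with probability $\tau$ cost $O(\sqrt{\beta\ell\tau})$. An optimal cascade cannot profit from buying pages at this price. That limits the total weight of useful items in the catalog.

To state this, fix $(w,S)$. Let $V_k$ be the expected revenue given that page $k$ is viewed. Let $\theta_k=(\lambda_{k+1}/\lambda_k)V_{k+1}$, with $\theta_K=0$, be the expected revenue given that it is viewed without a click. For $i\in A_k$, define

$$a_i=r_i-V_k,\qquad \bar a_i=r_i-\theta_k.$$

For any item $i$, let $U_i=\{j\in[N]:r_j\ge r_i\}$.

Call $(w,S)$ an *optimal pair* if $V(S,w)=V^*(w)$ and all displayed items have positive weight. For the click objective, we also require the pages to be in nonincreasing order of weight. Sorting never lowers the click probability, so every $w$ belongs to an optimal pair.

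**Lemma 4.5 (Catalog bound).** *Let $C_1=1600$. For either objective, every optimal pair and every $i\in S$,*

$$\tau_i(S,w)\,a_i\,\bar a_i\;w(U_i)\le C_1B.$$

The sensitivity of $V$ to $w_i$ is $\tau_ia_i$, and displaying $i$ gives information about it at a rate of about $\tau_ia_i/\bar a_i$. So $\tau_ia_i\bar a_i$ is squared sensitivity divided by information. The lemma leads to a one-round bound.

**Proposition 4.6.** *For every revenue vector allowed by the objective, every law $\nu$ on $[0,e]^N$ and every $\gamma>0$, there is a distribution $\rho$ over cascades such that, for all $v\in[0,e]^N$,*

$$V^*(v)-V(\rho,v)\le CBL^2/\gamma+C/T+\gamma\,\mathcal H_{\nu,v}(\rho).$$

The distribution $\rho$ is built around the coordinatewise median of $\nu$. A weighted log-barrier design covers weights that exceed the median by at most a constant factor. For larger errors, we show that one can matter only if there is a *witness*, namely a nearly optimal cascade in which that item is influential. Lemma 4.4 turns one witness into a cheap test of all items of equal or higher revenue, and $L+1$ such tests suffice. Appendix B gives the proofs.

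*Proof of Theorem 4.2 and Corollary 4.3.* Let

$$W_t=\sum_{f\in\mathcal F}\prod_{s<t}\left(\frac{P_{S_s,f(x_s)}(y_s)}{P_{S_s,v_s}(y_s)}\right)^{1/2}.$$

Given the past, $x_t$ and $S_t$, the mean of $W_{t+1}/W_t$ is $1-\frac12\mathcal H_{\nu_t,v_t}(S_t)$. We have $W_1=|\mathcal F|$ and $W_{T+1}\ge1$. Since $\log x\le x-1$,

$$\mathbb E\sum_t\mathcal H_{\nu_t,v_t}(\rho_t)\le2\log|\mathcal F|.$$

By Proposition 4.6 and the choice of $\rho_t$, we get $\mathcal R(T)\le CTBL^2/\gamma+C+2\gamma\log|\mathcal F|$. This proves the theorem.

For the corollary, take a $1/(KT)$-net of the parameter ball, of size at most $(3D_0KT)^d$, and clip its weights at $e$. The net point nearest to $\theta^*$ changes each outcome probability by a factor of at most $e^{2/T}$. Hence $W_{T+1}\ge1/e$, and the same argument applies. ∎

## 5 Matching Lower Bound

**Theorem 5.1 (Regret lower bound).** *Fix either objective and any patience distribution. Let $N\ge CKM$, $F\ge N$ and $T\ge(N/M)\log F$. There are a class $\mathcal F$ of at most $F$ maps into $[0,e]^N$, and a fixed sequence of contexts and revenues, with the following property. For every algorithm, some $f^*\in\mathcal F$ gives*

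$$\mathcal R(T)\ge\frac{c}{\log N}\sqrt{\frac{NT\log F}{MK_\star}}.$$

**Discussion of Theorem 5.1.** Suppose a fraction $p$ of users leave within some window of $\ell$ pages. Hide about $\ell$ pages of slightly better items in the catalog. Their value is proportional to $p$, and there are about $N/(M\ell)$ places to look. This gives $B\approx(N/M)p^2/\ell$.

For clicks, the better items can always be moved to the front, so only windows that start at page 1 count. For revenue, high-revenue items can hold the first $k$ pages at a price of about $1/k$ per page. A window at depth $k$ then counts whenever $p/\ell\lesssim1/k$. This accounts for the second term of (1). The proof is in Appendix C.

## A Further Discussion of Related Work

Multi-stage assortment optimization with known parameters is studied in [8; 12; 15], with limited patience in [8; 12]. A non-contextual sequential MNL bandit is studied in [4]. Near-minimax bounds for one page with linear utilities appear in [14].

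Zhang and Luo [19] introduced general function classes for a single MNL page. Qin and Zhang [16] and Yin, Qin and Zhang [18] treat general classes for semi-bandits, where rewards add up and every chosen item is observed. Neither property holds in a cascade.

Several ingredients below are borrowed.

- Log-barrier designs are used in [9; 16; 19].
- The idea that small probabilities reduce estimation cost is central to [11; 17; 18].
- Identity (4) is a form of the standard performance-difference identity. Monotonicity of the optimal value for one page is in [2].
- The change of measure in Appendix C, and its repetition over contexts, follow [3; 1].

To our knowledge, the effective lengths, Lemmas 4.4 and 4.5, the witness argument and the revenue instance in Appendix C are new.

## B Proofs for Section 4

### B.1 Basic Facts

The recursion $Z_kV_k=\sum_{i\in A_k}w_ir_i+\theta_k$ gives

$$\Delta_k:=V_k-\theta_k=\sum_{i\in A_k}a_iw_i,\qquad \bar a_i=a_i+\Delta_k\quad(i\in A_k).\tag{2}$$

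Let $v$ be another weight vector, and keep $a_i$ defined by $(w,S)$. Subtracting the two recursions gives

$$Z_k(v)\,[V_k(w)-V_k(v)]=\theta_k(w)-\theta_k(v)+\sum_{i\in A_k}a_i(w_i-v_i).$$

Put $d_k=q_k(S,v)[V_k(w)-V_k(v)]$ and $d_{K+1}=0$. Multiplying by $\tau_k(S,v)$ yields

$$d_k-d_{k+1}=\sum_{i\in A_k}\tau_i(S,v)\,a_i(w_i-v_i),\tag{3}$$

and summing over pages yields

$$V(S,w)-V(S,v)=\sum_{i\in S}\tau_i(S,v)\,a_i(w_i-v_i).\tag{4}$$

In particular, $\partial V(S,w)/\partial w_i=\tau_i(S,w)a_i$.

**Lemma B.1.**

*(a) Removing items from a cascade lowers its value by at most their total click probability.*

*(b) In an optimal pair, $0\le a_i\le\bar a_i\le1$. The function $V^*$ is nondecreasing.*

*(c) If all $a_i\ge0$, then $\sum_{i\in S}\sqrt{\lambda_i}\,a_iw_i\le2$.*

*(d) For real $x>0$, $\mathbb E\min\{1,x/\Lambda\}\le2\sqrt{\beta x}$.*

*Proof.* (a) The click probabilities of the other items do not fall.

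(b) If $a_i<0$, then by (4) setting $w_i$ to zero, which amounts to removing $i$, would raise the value. The other inequalities follow from (2). Applying (4) with $v\ge w$ gives monotonicity.

(c) Let $R_k=\lambda_kV_k\le\lambda_k$, with $R_{K+1}=0$. Then $\lambda_k\Delta_k=R_k-R_{k+1}\ge0$. Hence $\sqrt{\lambda_k}\Delta_k\le2(\sqrt{R_k}-\sqrt{R_{k+1}})$, which telescopes.

(d) The expectation is $\int_0^1\mathbb P(\Lambda\le x/s)\,ds\le\int_0^1\sqrt{\beta x/s}\,ds$. ∎

### B.2 Proof of Lemma 4.4

Assume $\ell\ge1$, and let $\epsilon=\sqrt{\beta\ell/\sigma}\le1/8$. Give ordinary page $m$ the index $m$, and give each free page the index $k$. The *yield* of a page is its expected revenue from a user who never leaves. A page of index $m$ contributes $\lambda_m$ times its yield to $V(S^+,v)$. Deleting pages cannot lower the yields of the others.

**Case 1: $\beta k\ge\epsilon$.** Then $\ell/k\le\sigma\epsilon\le1/8$. Delete $\ell$ uniformly random pages among the first $k$, and keep the rest in order. Every surviving page has position at most its index. The expected loss is therefore at most $\ell/k\le\sigma\epsilon$. Each page survives with probability at least $7/8$, which gives the second claim.

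**Case 2: $\beta k<\epsilon$.** By (1), $\lambda_{k+\ell}\ge1-\sqrt{\beta(k+\ell)}\ge1/2$. Let $n=\lceil\sqrt{\ell/\beta}\rceil\ge\ell$. Delete $\ell$ uniformly random pages among the ordinary pages $k+1,\dots,k+n$, treating pages beyond $K$ as empty. Keep the rest in order and truncate at position $K$. The second claim follows from $\lambda_{k+\ell}\ge1/2$.

Each page is deleted with probability at most $\ell/n\le\epsilon$. Only pages of index $m\in[k,k+n]$ can be delayed, and by at most $\ell$ positions. For these, (1) gives

$$\lambda_m-\lambda_{m+\ell}\le\sqrt{\beta\ell}+\beta(k+n-1)\le3\epsilon.$$

All affected pages come after ordinary page $k$. Their yields sum to at most $\tau_k(S^+,v)/\lambda_k\le2\tau_k(S^+,v)$. The expected loss is thus at most $8\epsilon\,\tau_k(S^+,v)$. ∎

### B.3 Proof of Lemma 4.5

Let $i\in A_k$, and write $\tau=\tau_k(S,w)$, $a=a_i$ and $\bar a=\bar a_i$. We may assume $a>0$.

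**Revenue objective.** Let $U'=\{j\in U_i:\tau_j(S,w)<\tau a/4\}$. Click probabilities sum to at most one, so $\tau a\,w(U_i\setminus U')\le4$. No item of $U'$ lies on the first $k$ pages. By Lemma B.1(a), removing from $S$ a set $R\subseteq U'$ of weight $x$ changes $\theta_k$ to some $\theta'\ge\theta_k-ax/4$. Put $\ell=\lfloor\tau\bar a^2/(576\beta)\rfloor$.

Suppose $\ell=0$. For $|R|\le M$, we can remove $R$ from later pages and use it in place of $A_k$. Optimality gives $(xr_i+\theta')/(1+x)\le V_k$. Hence $xa\le\Delta_k+ax/4$, so $xa\le\frac43\bar a$. Covering $U'$ by $\lceil N/M\rceil\le2N/M$ such sets gives

$$\tau a\bar a\,w(U')\le\tfrac83\,\tau\bar a^2N/M\le1536B.$$

Suppose $\ell\ge1$. We claim that every $R\subseteq U'$ with $|R|\le M\ell$ has weight $x<1$. Otherwise, move $R$ to $\ell$ free pages after page $k$. A user who reaches them clicks there with probability $P\ge x/(1+x)\ge1/2$. The value rises by at least

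$$\tau\big[P\bar a-(1-P)ax/4\big]\ge\tau\,\frac{x}{1+x}\,(\bar a-a/4)\ge\tfrac38\tau\bar a.$$

Lemma 4.4 with $\sigma=\tau$ converts the result into a cascade at cost at most $8\sqrt{\beta\ell\tau}\le\tau\bar a/3$. This contradicts optimality and proves the claim. Therefore $w(U')\le1+N/(M\ell)$, and $\tau\bar a^2w(U')\le1+1152B$.

In both cases the total is at most $C_1B$.

**Click objective.** Here $U_i=[N]$. The first $k$ pages have total weight at most $1/\tau$. Let $W$ be the weight of all other items. We may assume $W>0$, and we put $x=WM/(3N)$.

Each later page weighs at most $w(A_k)$, by sorting. So do any $M$ undisplayed items, by optimality. Since $K+\lceil N/M\rceil\le3N/M$, we get $w(A_k)\ge x$. Hence $\tau\le\lambda_k/(1+kx)$.

One feasible continuation lists the remaining items by decreasing weight. Its first $m$ pages weigh at least $mx$. By optimality and Lemma B.1(d),

$$\lambda_k\bar a\le\mathbb E\left[\frac{\mathbb 1\{\Lambda\ge k\}}{1+(\Lambda-k)x}\right]\le\mathbb E\min\left\{1,\frac{k+1/x}{\Lambda}\right\}\le2\sqrt{\frac{\beta(1+kx)}{x}}.$$

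If $\lambda_k\ge1/2$, this gives $\tau\bar a^2\le8\beta/x$. If $\lambda_k<1/2$, then $\beta k\ge1/4$, and $\tau\le1/(kx)\le4\beta/x$. Either way, $\tau a\bar a\,w([N])\le1+24B$. ∎

### B.4 Information About the Median

Fix $\nu$, and let $\hat v_i\in[0,e]$ be a median of its $i$-th coordinate. For a candidate truth $v$, write $\mathcal H=\mathcal H_{\nu,v}$ and $\xi_i=|\sqrt{v_i}-\sqrt{\hat v_i}|$. When the cascade is clear, write $\tau_k(v)=\tau_k(S,v)$, $\hat\tau_k=\tau_k(S,\hat v)$ and $\hat Z_k=1+\hat v(A_k)$.

**Lemma B.2.** *The following hold for every cascade $S$ and every $v$.*

*(a) For $b_i\in[0,1]$,*

$$\sum_{i\in S}b_i\tau_i(v)\xi_i^2\le4\Big(1+\sum_{i\in S}b_i\hat v_i\Big)\mathcal H(S).$$

*(b) For each $k$, we have $\tau_k(v)\le\hat\tau_k+10\sqrt{\lambda_k\mathcal H(S)}$ and $\hat\tau_k\le2\tau_k(v)+120\mathcal H(S)$.*

*(c) If $w\ge\hat v$, and numbers $a_i\in[0,1]$ satisfy $\sum_{i\in S}\sqrt{\lambda_i}a_iw_i\le2$, then*

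$$\sum_{i\in S}\tau_i(v)a_i(w_i-v_i)_+\le\sum_{i\in S}\hat\tau_ia_i(w_i-\hat v_i)+30\sqrt{\mathcal H(S)}.$$

*Proof.* (a) Draw $v'\sim\nu$. With probability at least $1/2$, $\hat v_i$ lies between $v_i$ and $v_i'$. On that event,

$$\sqrt{\tau_i(v)}\,\xi_i\le\Big|\sqrt{\tau_i(v)v_i}-\sqrt{\tau_i(v')v_i'}\Big|+\sqrt{\hat v_i}\,\Big|\sqrt{\tau_i(v)}-\sqrt{\tau_i(v')}\Big|.$$

The squares of the first terms sum to at most $H^2(P_{S,v},P_{S,v'})$. Since $\tau_i$ is the probability of an observable event, the last difference is at most $H(P_{S,v},P_{S,v'})$. Square, average over $v'$, and sum with weights $b_i$.

We record a consequence. We have $(\hat v_i-v_i)_+\le2\sqrt{\hat v_i}\,\xi_i$. If $\sum_ib_i\hat v_i\le2$, then (a) and the Cauchy–Schwarz inequality give

$$\sum_ib_i\tau_i(v)\xi_i^2\le12\mathcal H(S),\qquad \sum_ib_i\sqrt{\tau_i(v)}\,(\hat v_i-v_i)_+\le10\sqrt{\mathcal H(S)}.\tag{5}$$

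(b) Let $R_m=\prod_{m<m'\le k}\hat Z_{m'}^{-1}$. Put $b_i=\sqrt{R_m}/\hat Z_m$ for $i\in A_m$ with $m\le k$, and $b_i=0$ otherwise. Then

$$\sum_ib_i\hat v_i=\sum_{m\le k}\frac{R_m-R_{m-1}}{\sqrt{R_m}}\le2.$$

For any weights $u$, changing one page at a time gives

$$\hat\tau_k-\tau_k(u)=\sum_{m\le k}\frac{\lambda_k}{\lambda_m}\,\tau_m(u)\,\frac{R_m}{\hat Z_m}\sum_{i\in A_m}(u_i-\hat v_i).$$

For the first bound, take $u=v$. Use $\lambda_k\tau_m(v)/\lambda_m\le\sqrt{\lambda_k\tau_m(v)}$ and (5).

For the second, take $u=v\vee\hat v$ and use

$$u_i-\hat v_i\le2\sqrt{\hat v_i}\,\xi_i+\xi_i^2\le\tfrac14\sqrt{R_m}\,\hat v_i+5\xi_i^2/\sqrt{R_m}.$$

Since $\lambda_k\tau_m(u)R_m/\lambda_m\le\hat\tau_k$, the first terms contribute at most $\hat\tau_k/2$. Since $\tau_m(u)\le\tau_m(v)$, the second terms contribute at most $60\mathcal H(S)$, by (5). Rearrange and use $\tau_k(u)\le\tau_k(v)$.

(c) Use $(w_i-v_i)_+\le(w_i-\hat v_i)+(\hat v_i-v_i)_+$. In the first part, replacing $\tau_i(v)$ by $\hat\tau_i$ costs at most $20\sqrt{\mathcal H(S)}$, by (b). For the second part, use $\tau_i(v)\le\sqrt{\lambda_i\tau_i(v)}$ and (5) with $b_i=\sqrt{\lambda_i}a_i$. ∎

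Combining (4) with Lemmas B.1(c) and B.2(c) gives the following. If $w\ge\hat v$ and all $a_i\ge0$ in $(w,S)$, then

$$V(S,v)\ge V(S,\hat v)-30\sqrt{\mathcal H(S)}.\tag{6}$$

### B.5 The Design

Let $\zeta=2^{-L}\le1/(NT)$. Let $\Omega$ be the set of optimal pairs $(w,S)$ with $\hat v\le w\le e$. Call $i\in S$ *active* if $\tau_i(S,w)a_i\ge\zeta$. Put $\phi_i=\hat\tau_ia_i/\bar a_i$ for active items, and $\phi_i=0$ otherwise.

By (2), the active items of page $k$ satisfy $\sum_iw_ia_i/\bar a_i\le\min\{1,w(A_k)\}\le\log_2Z_k$. The product of the $Z_k$ up to the last active page is at most $1/\zeta$. Therefore

$$\sum_{i\text{ active}}w_ia_i/\bar a_i\le L.\tag{7}$$

Let $h_i=\min\{1,C_1B/\hat v(U_i)\}$. By Lemma 4.5, $\tau_i(S,w)a_i\bar a_i\le h_i$ throughout $\Omega$. Ordering the items by decreasing revenue shows that

$$\sum_i\hat v_ih_i\le\int_0^{eN}\min\{1,C_1B/s\}\,ds\lesssim BL.$$

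Fix $\gamma>0$. Put $\delta=C_2BL^2/\gamma$, with $C_2\ge8$ large enough that $(L/\gamma)\sum_i\hat v_ih_i\le\delta/2$.

**Lemma B.3.** *There is a finitely supported distribution $\rho_{\rm des}$ on $\Omega$ with the following property. Put $\bar V=V(\rho_{\rm des},\hat v)$ and $n_i=\zeta+(\gamma/L)\,\mathbb E_{\rho_{\rm des}}\phi_i$. Then every pair in $\Omega$ satisfies*

$$V(S,\hat v)+\sum_i\hat v_ih_i\,\phi_i/n_i\le\bar V+\delta.\tag{8}$$

*Proof.* Maximize $\bar V+(L/\gamma)\sum_i\hat v_ih_i\log n_i$ over the closed convex hull of the bounded set of vectors $(V(S,\hat v),\phi)$. The first-order condition gives (8) with $\delta/2$ in place of $\delta$. Since $n_i\ge\zeta$, a close enough finite mixture satisfies (8). ∎

### B.6 Witnesses and Probes

For a pair in $\Omega$, let

$$D=V^*(w)-V(S,\hat v)=\sum_{j\in S}\hat\tau_ja_j(w_j-\hat v_j).$$

A *witness* is a pair in $\Omega$ together with an active item $i$ such that

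$$V^*(w)\ge\bar V\qquad\text{and}\qquad\delta\le D\le2L\,\hat\tau_i\bar a_i.\tag{9}$$

Its *strength* is $y=\tau_i(S,w)a_i\in[\zeta,1]$. For a candidate truth $v$, let $J=\{j:v_j>4\hat v_j\}$.

**Lemma B.4 (Probe).** *For each witness there are $Q\in[\hat\tau_i,1]$ and a distribution $\rho'$ over cascades such that, for all $v\in[0,e]^N$,*

$$V(\rho',v)\ge\bar V-CLQ\bar a_i-C\sqrt{\mathcal H(\rho')},\tag{10}$$

$$\mathcal H(\rho')\ge c\,Q\min\{1,\ y\bar a_i\,v(U_i\cap J)/B\}.\tag{11}$$

*Proof.* Let $i\in A_k$ and $\bar a=\bar a_i$. Put

$$\pi=\frac{y\bar a}{C_1B},\qquad \ell=\left\lfloor\frac{y\bar a}{64\beta}\right\rfloor.$$

Then $\pi\le\bar a$, and $\pi\hat v(U_i)\le1$ by Lemma 4.5.

**Step 1: a random sample.** Split $U_i$ as evenly as possible into $M(\ell+1)$ groups. Each has size at most $1+N/(M(\ell+1))\le1/\pi$. From each group independently, select at most one item, giving each item probability $\pi$. Call the selected set $R$.

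Let $X=v(R\cap J)$ and $\mu=\mathbb EX=\pi v(U_i\cap J)$. Let $E$ be the event $\hat v(R)\le7$. Given $j\in R$, Markov's inequality shows that $E$ and $X\le e+4\mu$ both hold with probability at least $1/2$. Hence

$$\mathbb E\Big[\frac{\mathbb 1_EX}{1+X}\Big]=\sum_{j\in U_i\cap J}\pi v_j\,\mathbb E\Big[\frac{\mathbb 1_E}{1+X}\,\Big|\,j\in R\Big]\ge\frac{\mu}{8(1+\mu)}.\tag{12}$$

Steps 2–4 cover the revenue objective, and also the click objective when $\ell=0$.

**Step 2: construction.** Let $S^\circ$ be $S$ with page $k$ emptied. Form $S^+$ from $S^\circ$ as follows. Items of $R$ that lie before page $k$ stay where they are. All other items of $R$ are removed from any later page and placed on page $k$ and on $\ell$ free pages after it. We call these $\ell+1$ pages the *probe pages*.

If $\ell=0$, let $S'=S^+$. Otherwise, obtain $S'$ from Lemma 4.4 with $\sigma=\tau_k(S,w)$. This is allowed because $\beta\ell\le\sigma\bar a^2/64$.

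Let $\rho'$ play $S^\circ$ or $S'$ with equal probability. Put $Q=q_k(S,\hat v)\ge\sigma$ and $q=q_k(S,v)$. Page $k$ of $S^\circ$ is empty, so Lemma B.2(b) gives

$$q\le Q+10\sqrt{\mathcal H(S^\circ)},\qquad Q\le2q+120\mathcal H(S^\circ).\tag{13}$$

**Step 3: cost.** Let $\Phi$ be the expected revenue under $v$ from the pages before $k$, plus $q\min\{\theta_k(w),\theta_k(v)\}$. Both $\theta_k$ refer to $S$. Clearly $V(S^\circ,v)\ge\Phi$.

Every item of $R$ has revenue at least $r_i\ge\theta_k(w)$. Removing $R$ from later pages costs at most $q\pi$ in expectation, by Lemma B.1(a). So $\mathbb EV(S^+,v)\ge\Phi-q\pi$. Passing to $S'$ costs at most $\bar a\max\{Q,q\}$ more.

Now sum (3) over the pages before $k$. Separately, sum it over the pages after $k$ and multiply by $Z_k(v)$. Together with $\Delta_k\le\bar a$, these two identities give

$$\Phi\ge V^*(w)-q\bar a-\sum_{j\in S^\circ}\tau_j(S^\circ,v)\,a_j(w_j-v_j)_+.$$

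We have $\tau_j(S^\circ,\hat v)\le\hat Z_k\hat\tau_j$, where the hats refer to $S$. By Lemma B.2(c) applied to $S^\circ$, the last sum is at most $\hat Z_kD+30\sqrt{\mathcal H(S^\circ)}$. By (9), $\hat Z_kD\le2LQ\bar a$ and $V^*(w)\ge\bar V$. With (13), this proves (10).

**Step 4: information.** In $S^+$, items before page $k$ have $\tau_j\ge q$. On $E$ we have $v(R\setminus J)\le28$. So the items of $R\setminus J$ on the probe pages reduce any click probability there by a factor of at most $e^{28}$. It follows that, on $E$,

$$\sum_{j\in R\cap J}\tau_j(S^+,v)\,v_j\ge e^{-28}\,q\,\frac{X}{1+X}.$$

For $j\in J$ we have $\xi_j^2\ge v_j/4$. On $E$, apply Lemma B.2(a) to $S'$ with $b_j=\mathbb 1\{j\in R\}$. The second claim of Lemma 4.4 and (12) then give $\mathbb E\mathcal H(S')\gtrsim q\min\{1,\mu\}$. With (13), this proves (11).

**Step 5: the click objective with $\ell\ge1$.** Take $Q=1$, and let $(\hat v,\hat S)$ be an optimal pair. Let $S^\circ$ be $\hat S$ preceded by $\ell+1$ empty pages and truncated at $K$. Let $S'$ move $R$ onto those pages. Let $\rho'$ be the equal mixture of $S^\circ$ and $S'$. Note that $\lambda_{\ell+1}\ge1-\sqrt{\beta\ell}\ge7/8$.

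Consider a user with weights $\hat v$ and patience $m$. Let $x$ be the user's no-click probability under $\hat S$, and let $s=\min\{1,(\ell+1)/m\}$. The pages of $\hat S$ are sorted, so the no-click probability under $S^\circ$ is at most $x^{1-s}\le x+s$. By Lemma B.1(d),

$$V(S^\circ,\hat v)\ge V^*(\hat v)-2\sqrt{2\beta\ell}\ge\bar V-\bar a.$$

For clicks, every cascade has $a_j\ge0$, so (6) applies to $S^\circ$. Adding items cannot lower the click probability, so $\mathbb EV(S',v)\ge V(S^\circ,v)-\pi$. This gives (10). The argument of Step 4, applied directly to $S'$ with $7/8$ in place of $q$, gives (11). ∎

### B.7 Proof of Proposition 4.6

**The distribution.** For each $z\in\{0,\dots,L\}$, consider the witnesses with strength in $(2^{-z-1},2^{-z}]$. If there are any, choose one whose item has the smallest revenue. Denote its set $U_i$, its $\bar a_i$ and its probe by $U^z$, $\bar a^z$ and $(Q^z,\rho^z)$. Sums over $z$ run over these nonempty levels. Give $\rho^z$ the probability

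$$\alpha_z=\frac{B}{\gamma\,Q^z\bar a^z}.$$

By (9), $\alpha_z\le2LB/(\gamma\delta)=2/(C_2L)$, so $\sum_z\alpha_z\le1/2$. Put the remaining probability on $\rho_{\rm des}$, and call the mixture $\rho$. It does not depend on $v$. By (6), (10) and Jensen's inequality,

$$V(\rho,v)\ge\bar V-CBL^2/\gamma-C\sqrt{\mathcal H(\rho)}.\tag{14}$$

**Optimism.** Let $g_j=\sum_z2^{-z}\,\mathbb 1\{j\in U^z\}$. By construction, every witness with item $i$ has strength at most $g_i$. For $\hat v\le w\le e$, define

$$\Psi(w)=\sum_j\Big[\zeta(w_j-\hat v_j)+n_j\psi_j(w_j)+g_j(w_j-4\hat v_j)_+\Big],$$

where $\psi_j(x)=(\min\{x,4\hat v_j\}-\hat v_j)^2/\hat v_j$, and $\psi_j=0$ if $\hat v_j=0$. We claim that

$$V^*(w)-\Psi(w)\le\bar V+2\delta\qquad\text{whenever }\hat v\le w\le e.\tag{15}$$

Let $w$ maximize the left side, and take $(w,S)\in\Omega$. If $w_j>\hat v_j$, lowering $w_j$ cannot increase $V(S,w)-\Psi(w)$. So $j\in S$, and $\tau_j(S,w)a_j$ is at least the left derivative of $\Psi$ in $w_j$. In particular, $j$ is active. There are two kinds of such items.

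- If $w_j\le4\hat v_j$, then $w_j-\hat v_j\le\hat v_j\,\tau_j(S,w)a_j/(2n_j)$.
- If $w_j>4\hat v_j$, then $\tau_j(S,w)a_j>g_j$.

Split $D=D_1+D_2$ accordingly. Since $\hat\tau_ja_j=\phi_j\bar a_j$ for active items, we have $2D_1\le\sum_j\hat v_jh_j\phi_j/n_j$. Substituting $V(S,\hat v)=V^*(w)-D$ into (8) gives

$$D_2-D_1\ge V^*(w)-\bar V-\delta.$$

Suppose (15) fails. Then $V^*(w)>\bar V+2\delta$, so $\delta\le D\le2D_2$. Let $i$ maximize $\hat\tau_j\bar a_j$ among the items of the second kind. By (7), $D_2\le L\hat\tau_i\bar a_i$. Thus $(w,S)$ and $i$ form a witness of strength greater than $g_i$. This contradiction proves (15).

**Paying for the penalty.** Fix $v$ and let $u=v\vee\hat v$. We have $\psi_j(u_j)\le9\min\{\xi_j^2,\hat v_j\}$. Take any pair in $\Omega$, and let $b_j=a_j/\bar a_j$ on its active items and $b_j=0$ elsewhere. Lemma B.2(a,b) and (7) give

$$\sum_j\phi_j\psi_j(u_j)\le18\sum_jb_j\tau_j(v)\xi_j^2+1080\,\mathcal H(S)\sum_jb_j\hat v_j\lesssim L\,\mathcal H(S).$$

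Hence the first two parts of $\Psi(u)$ sum to at most $C/T+C\gamma\mathcal H(\rho_{\rm des})$. The third part is at most $\sum_z2^{-z}v(U^z\cap J)$. By (11) and $B\ge1\ge\bar a^z$,

$$\min\{1,\ 2^{-z}v(U^z\cap J)\}\lesssim\gamma\,\alpha_z\mathcal H(\rho^z).$$

By monotonicity and (15), $V^*(v)\le\bar V+2\delta+\Psi(u)$. Since $V^*(v)\le1$, each nonnegative term on the right may be capped at one. Therefore

$$V^*(v)\le\bar V+2\delta+C/T+C\gamma\mathcal H(\rho).$$

Subtract (14) and use $\sqrt{\mathcal H}\le1/\gamma+\gamma\mathcal H$. This proves the proposition with $C\gamma$ as the coefficient of $\mathcal H(\rho)$. Rescaling $\gamma$ by an absolute constant finishes the proof. ∎

## C Proof of Theorem 5.1

### C.1 A Sensitive Family of Instances

The instances have at most $KM$ *premium* items, whose weights are fixed. All other items are *ordinary* and share one revenue. Given an integer $\ell\ge1$, let $v^s$ give every ordinary item the weight $s/(\ell M)$, for $s\in[1,2]$.

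**Lemma C.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For either objective and every patience distribution, there are such a family and a number $p\in(0,1]$ with*

$$p^2/\ell\ge\beta/4\qquad\text{and}\qquad V^*(v^2)-V^*(v^1)\ge c_0p.$$

*Proof.* We use the mean value bound

$$(1+1/\ell)^{-m}-(1+2/\ell)^{-m}\ge\frac m\ell(1+2/\ell)^{-m-1}\ge e^{-6}\frac m\ell\qquad(1\le m\le2\ell).\tag{16}$$

**Click objective.** Use no premium items. Let $\ell$ attain the minimum that defines $K_{\rm clk}$, and let $p=\mathbb P(\Lambda\le\ell)=\sqrt{\beta\ell}$. Then $\mathbb P(\ell/4<\Lambda\le\ell)\ge p/2$. Since $V^*(v^s)=1-\mathbb E(1+s/\ell)^{-\Lambda}$, the claim follows from (16).

**Revenue objective.** Choose $(k,\ell_0)$ at which (1) is tight, and let

$$p=\mathbb P(k<\Lambda\le k+\ell_0)=\sqrt{\beta\ell_0}+\beta k,\qquad \ell=\lceil p^2/\beta\rceil.$$

Then $\max\{\ell_0,pk\}\le\ell\le2p^2/\beta$.

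If $k\le\ell$, then $1/K_{\rm clk}\ge p^2/(2\ell)\ge\beta/4$. If $\lambda_k<1/2$, then $1/K_{\rm clk}\ge1/(4k)\ge\beta/4$. In both cases the click family suffices. So assume $g:=k-\ell\ge1$ and $\lambda_k\ge1/2$. By (1),

$$\mathbb P(k'<\Lambda\le k'+m)\le p\big(1+\sqrt{2m/\ell}\big)\le p\,(2+m/\ell)\qquad(0\le k'\le k,\ m\ge1).\tag{17}$$

Let $\eta$ be a small absolute constant and put $x=\eta p/\ell$. Then $gx\le\eta$ and $gx^2\le\eta^2p$. Take $gM$ premium items of revenue 1 and weight $x/M$. Give the ordinary items revenue $r=\eta^{3/2}$. Thus

$$V=r\,\mathbb P(\text{click})+(1-r)\,\mathbb P(\text{premium click}).$$

Let $S^0$ fill the first $g$ pages with premium items and the rest with ordinary items. A user with $k<\Lambda\le k+\ell_0$ is willing to view between $\ell$ and $2\ell$ ordinary pages. So (16) gives

$$V(S^0,v^2)-V(S^0,v^1)\ge e^{-7}\eta^{3/2}p.$$

For small $\eta$, it now suffices to show that $V(S,v^1)\le V(S^0,v^1)+C\eta^2p$ for every cascade $S$.

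Under $v^1$, let $x_m\le x$ and $o_m\le1/\ell$ be the premium and ordinary weights on page $m$ of $S$. Put

$$y_m=\min\{1,o_1+\dots+o_m\},\qquad Y=\frac1\ell\sum_{m\le g}y_m.$$

The increments of $y_m$ are at most $1/\ell$, so $y_g^2\le2Y$.

*Gain in clicks.* We have $Z_m\le(1+x)(1+o_m)$ for $m\le g$, and $Z_m\le1+1/\ell$ for $m>g$. So the no-click probability at patience $m$ is at least $1-y_{\min\{m,g\}}$ times its value under $S^0$. The gain in click probability over $S^0$ is therefore at most

$$\mathbb E[y_\Lambda;\Lambda\le g]+y_g\,\mathbb E\big[(1+1/\ell)^{-(\Lambda-g)};\Lambda>g\big].$$

Summation by parts and (17) bound the two expectations by $p(2y_g+Y)$ and $3p$. The gain is thus at most $p(8\sqrt Y+Y)$.

*Loss in premium clicks.* Let $u_m=\prod_{m'\le m}(1+x_{m'})^{-1}$ and $c_m=\lambda_m(1-y_m/3)$. Since $Z_m\ge(1+x_m)(1+o_m/2)$, the premium click probability is at most $\sum_mc_m(u_{m-1}-u_m)$. The sequence $c_m$ is nonincreasing, so this is at most

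$$\sum_{m<g}(c_m-c_{m+1})(1-u_m)+c_g(1-u_K).$$

Now $u_m\ge(1+x)^{-m}$, and $u_K\ge e^{-gx}\ge(1+x)^{-g}-gx^2$. The premium click probability is therefore at most

$$\sum_{m\le g}c_m\,x(1+x)^{-m}+gx^2\ \le\ \mathbb P_{S^0}(\text{premium click})-\frac{\eta pY}{12}+\eta^2p.$$

The last step uses $\lambda_m\ge1/2$ and $(1+x)^{-m}\ge1/2$ for $m\le g$.

*Combination.* Take $\eta$ small enough that $r\le\eta/48$. Then

$$V(S,v^1)-V(S^0,v^1)\le p\big(8r\sqrt Y-\eta Y/48+\eta^2\big)\le p\,(768r^2/\eta+\eta^2)=769\eta^2p.\qquad∎$$

### C.2 Hiding a Batch

Take the family of Lemma C.1, and put $n_0=\ell M\lceil\log_2(4/(c_0p))\rceil$. Form $G=\lfloor(N-KM)/n_0\rfloor$ disjoint batches of $n_0$ ordinary items. Since $1\le\ell\le4Kp^2$, we have $n_0/p\lesssim KM$ and $p\ge1/(2\sqrt K)$. For $N\ge CKM$ it follows that

$$G\ge\frac{8}{c_0p},\qquad p^2G\gtrsim\frac{B}{\log N},\qquad G\le N/M.$$

Let $P=\lfloor\log F/\log N\rfloor\ge1$ and $T_0=\lfloor T/P\rfloor\ge G$. Let $\epsilon=1/\lceil2\sqrt{T_0/G}\rceil$. Split $[1,2]$ into intervals of length $\epsilon$. One of them, $[s,s+\epsilon]$, satisfies

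$$V^*(v^{s+\epsilon})-V^*(v^s)\ge c_0\epsilon p.$$

Let $v^{(b)}$ agree with $v^s$, except that the items of batch $b$ have weight $(s+\epsilon)/(\ell M)\le 2$.

**One batch captures half of the gain.** Take an optimal cascade for $v^{s+\epsilon}$. Lower the weights of all its ordinary items after the first $n_0$ to $s/(\ell M)$. This costs at most $\epsilon$ times their click probability. A page with $n\le M$ ordinary items has $Z\ge2^{n/(\ell M)}$, so that probability is at most $2^{1-n_0/(\ell M)}\le c_0p/2$. By symmetry among the ordinary items,

$$V^*(v^{(b)})\ge V^*(v^s)+c_0\epsilon p/2\qquad\text{for every }b.$$

Let $\sigma_b(S)$ be the probability of a click in batch $b$ under $v^s$, so that $\sum_b\sigma_b(S)\le1$. Passing to $v^{(b)}$ multiplies click probabilities in the batch by at most $1+\epsilon$ and does not raise the others. Hence

$$V^*(v^{(b)})-V(S,v^{(b)})\ge\epsilon\,\big(c_0p/2-\sigma_b(S)\big).\tag{18}$$

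**Change of measure.** Suppose a viewed page produces a click in batch $b$ with probability $\chi$ under $v^s$. The KL divergence between its outcome laws under $v^s$ and $v^{(b)}$ is

$$\log(1+\chi\epsilon/s)-\chi\log(1+\epsilon/s)\le\chi\epsilon^2/2.$$

By the chain rule, $\mathrm{KL}(P_{S,v^s}\,\|\,P_{S,v^{(b)}})\le\epsilon^2\sigma_b(S)/2$.

Run any algorithm for $T_0$ rounds under $v^s$. Some batch $b$ has $\mathbb E\sum_t\sigma_b(S_t)\le T_0/G$. For this batch, the divergence between the two histories is at most $\epsilon^2T_0/(2G)\le1/8$.

The event $\sum_t\sigma_b(S_t)\le2T_0/G$ has probability at least $1/2$ under $v^s$. By Pinsker's inequality, it has probability at least $1/4$ under $v^{(b)}$. Regret is nonnegative in every round. So by (18), the expected regret under $v^{(b)}$ is at least

$$c_0\epsilon pT_0/16\gtrsim p\sqrt{GT_0}.$$

**Repetition.** Use $P$ consecutive phases of $T_0$ rounds, with the phase number as context. Any remaining rounds repeat the last context. Let $\mathcal F$ contain all maps from phases to $\{v^{(1)},\dots,v^{(G)}\}$, so that $|\mathcal F|=G^P\le F$.

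Choose the batches in order. Once the earlier ones are fixed, the behavior in the next phase is that of a randomized algorithm, and the preceding argument supplies a bad batch for it. The total regret is at least

$$c\,P\,p\sqrt{GT_0}\gtrsim\sqrt{p^2G\,TP}\gtrsim\frac{\sqrt{BT\log F}}{\log N}.\qquad∎$$

## D Limitations

The upper and lower bounds differ by a factor $O(\log(NT)\log N)$. The lower bound is a worst case over classes of a given size, in the stated range of $N$, $F$ and $T$. Particular classes, such as low-dimensional linear ones with a very large catalog, can be easier.

Algorithm 1 optimizes over all cascades. Exact planning is NP-hard even with known weights [7], and we leave open whether these rates can be reached with polynomially many calls to a planning oracle.

The model assumes a known patience distribution, an observed exit page, weights bounded above by a constant, and pages that need not be full. The proof of the upper bound uses each of these assumptions.
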